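# A two-sided formula for the length of the Moreau-Yosida path in state constrained control of the Poisson equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed control of the Poisson equation in dimension $d\le3$, with a bounded desired state and a positive upper bound of class $C^4$ on the state. For every such problem and all large penalty parameters, we determine the Moreau-Yosida error in the optimal value up to constant factors. It is comparable to an explicit integral of a local "water level" against the Lagrange multiplier. The same integral gives the mean constraint violation and the squared length of the remaining path in the metric of the Newton matrix. The constants depend only on the domain and the control cost. Nothing is assumed about the active set or the multiplier. The maximal constraint violation behaves differently: we construct two smooth three-dimensional problems with the same multiplier, a surface measure, for which it has the exact orders $3/4$ and $3/5$.

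**Key words.** Moreau-Yosida regularization, pointwise state constraints, path-following, regularization error, biharmonic obstacle problem

**AMS subject classifications.** 49M30, 49K20, 35J86

## 1. Introduction

The Moreau-Yosida regularization replaces a pointwise state constraint by a quadratic penalty with weight $\gamma$. The resulting path of solutions converges as $\gamma\to\infty$ [10], at a speed that differs from one problem to the next. Upper bounds were derived in [9, 16] and improved by Hintermüller, Schiela and Wollner [11]. For the model problem below, they bound the constraint violation and the error in the optimal value by $c\gamma^{-s}$, with $s=2/3$, $1/2-\varepsilon$, $1/4-\varepsilon$ for $d=1,2,3$. They obtain larger exponents under assumptions on the regularized solutions that must hold uniformly in $\gamma$. They also conjecture that the rate is largely governed by the geometry of the active set, or equivalently by the structure of the multiplier.

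The regularity results of [3, 5, 8] limit how singular the multiplier can be, and they can be used to improve such bounds. An upper bound, however, does not tell us the rate of a given problem. We know of no earlier result that determines this rate without structural assumptions.

This paper has two results. The first, Theorem 2.8, is a two-sided formula for the regularization error. It involves only the multiplier and the gap between the optimal state and its bound near the support of the multiplier, and so it proves a precise form of the conjecture. The second, Theorem 3.3, shows that for $d=3$ the same information does not determine the order of the *maximal* violation.

Several tools come from harmonic analysis. The control of odd Taylor coefficients of a nonnegative function by even ones goes back to Fefferman and Phong [7]; see also [12]. Our critical radius is modeled on the one used for Schrödinger operators [6, 15]. The iteration in Section 2.2 is in the spirit of Bourgain's dimension estimate for harmonic measure [1]. Measuring a path in the metric of the Newton matrix is familiar from interior point methods [13]. The main new step is Proposition 2.7, which rests on a packing estimate for the zeros of the gap.

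Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded smooth domain. Let $\alpha>0$, $y_d\in L^\infty(\Omega)$, and $\psi\in C^4(\overline\Omega)$ with $\psi>0$ on $\overline\Omega$. We eliminate the control $u=-\Delta y$, as in [2], and consider on $X=H^2(\Omega)\cap H_0^1(\Omega)$ the problem

$$
\text{minimize}\quad J(y)=\tfrac12\|y-y_d\|_{L^2}^2+\tfrac\alpha2\|\Delta y\|_{L^2}^2\quad\text{subject to } y\le\psi, \tag{1.1}
$$

together with its regularization

$$
\text{minimize}\quad J^\gamma(y)=J(y)+\tfrac\gamma2\|(y-\psi)_+\|_{L^2}^2. \tag{1.2}
$$

The solutions are denoted by $y_*$ and $y_\gamma$, and their controls by $u_*$ and $u_\gamma$. We put

$$
w=\psi-y_*,\qquad y_\gamma^+=(y_\gamma-\psi)_+,\qquad m_\gamma=\gamma y_\gamma^+,\qquad a(y,z)=\alpha(\Delta y,\Delta z)+(y,z).
$$

By [4], $y_*$ is characterized among feasible states by the existence of a finite measure $m\ge0$ with $K:=\operatorname{supp}m\subset\{w=0\}$ such that the first of the equations

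$$
a(y_*,z)+\int z\,dm=(y_d,z),\qquad a(y_\gamma,z)+(m_\gamma,z)=(y_d,z)\qquad\forall z\in X \tag{1.3}
$$

holds. The second characterizes $y_\gamma$. The set $K$ is compact in $\Omega$. We assume $m\ne0$, since otherwise the path is constant.

We study the value error and the length of the remaining path,

$$
G(\gamma)=J(y_*)-J^\gamma(y_\gamma),\qquad
\mathcal L(\gamma)=\int_\gamma^\infty\Big(a(\dot y_t,\dot y_t)+t\int_{\{y_t>\psi\}}\dot y_t^2\,dx\Big)^{1/2}dt .
$$

The quadratic form in $\mathcal L$ is that of the semismooth Newton matrix of (1.2).

For $x\in K$ and $r>0$, define the level $\ell_\gamma(x,r)>0$ by

$$
\gamma\int_{B_r(x)\cap\Omega}\big(\ell_\gamma(x,r)-w(x')\big)_+\,dx'=m(B_r(x)),
$$

where balls are open. This is the height reached when a volume $m(B_r(x))/\gamma$ of water is poured onto the graph of $w$ over $B_r(x)$. Set

$$
h_\gamma(x)=\inf_{r>0}\Big\{\ell_\gamma(x,r)+r^{4-d}m(B_r(x))\Big\},\qquad \mathcal H(\gamma)=\int h_\gamma\,dm. \tag{1.4}
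$$

The second term in braces is the price of redistributing the multiplier over the ball. Our formula states that $G(\gamma)$ and $\mathcal L(\gamma)^2$ are both comparable to $\mathcal H(\gamma)$ for all large $\gamma$.

## 2. Analysis of the length of the path

We first record an error identity and show that the multiplier concentrates wherever its density is large. Next we show that near $K$ the sublevel sets of $w$ resemble ellipsoids. This leads to a covering of $K$ by critical balls, and to upper and lower bounds by sums over these balls. Finally we prove that the two sums are comparable.

In this section $c$, $C$ and the constants in $\asymp$ depend only on $\Omega$ and $\alpha$. Constants $c_*$, $C_*$, and the threshold implied by "$\gamma$ large", may depend on all data.

### 2.1. An identity for the value error

Write $e=y_\gamma-y_*$. Then $y_\gamma^+=(e-w)_+$, and (1.3) gives

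$$
a(e,z)=\int z\,dm-(m_\gamma,z)\qquad\forall z\in X. \tag{2.1}
$$

**Lemma 2.1.** *For all $\gamma>0$,*

$$
G(\gamma)=\frac12a(e,e)+(w,m_\gamma)+\frac1{2\gamma}\|m_\gamma\|_{L^2}^2\le\int y_\gamma^+\,dm. \tag{2.2}
$$

*Proof.* Expanding $J$ at $y_*$ gives $G=\int e\,dm-\frac12a(e,e)-\frac1{2\gamma}\|m_\gamma\|_{L^2}^2$. Since $e\le y_\gamma^+$ on $K$, the inequality follows. Taking $z=e$ in (2.1) gives $\int e\,dm=a(e,e)+(w,m_\gamma)+\gamma^{-1}\|m_\gamma\|_{L^2}^2$, and hence the identity. ∎

By (1.3), $\alpha\Delta^2w=m+\alpha\Delta^2\psi+y_*-y_d$ in $\Omega$. In particular $w\in C^3(\Omega\setminus K)$. After multiplication by a nonnegative cutoff function that equals one near $K$, we may regard $w$ as a continuous, compactly supported function on $\mathbb R^d$ with

$$
w\ge0,\qquad \alpha\Delta^2w=m+f,\qquad w=0\ \text{ on }\operatorname{supp}m, \tag{2.3}
$$

where $f$ is bounded and has compact support. We use this version of $w$ for all geometric constructions. For large $\gamma$ it agrees with the original one on the small balls where (1.4) and (2.2) are used.

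We have $w=\Gamma*(m+f)$, where the fundamental solution $\Gamma$ is a multiple of $|z|^3$, $|z|^2\log|z|$, or $|z|$ for $d=1,2,3$.

### 2.2. Concentration of the multiplier

Let $\theta(x,r)=r^{-d}m(B_r(x))$.

**Lemma 2.2.** *There are $\eta\in(0,1/28]$ and $C_0$, depending only on $d$ and $\alpha$, such that for all $x$ and $0<r\le R$,*

$$
\theta(x,R)^{3/2}\le C_0\Big(\frac rR\Big)^{28\eta}R^{-d}\int_{B_{7R}(x)}\theta(x',r)^{1/2}\,dm(x')+C_0\|f\|_\infty^{3/2}. \tag{2.4}
$$

*Proof.* We claim that there is an integer $n\ge2$ such that every triple $(w,m,f)$ as in (2.3), with $m\ge0$, satisfies

$$
\theta(x,s)^{3/2}\le\frac1{2|B_{3s}|}\int_{B_{3s}(x)}\theta(x',s/n)^{3/2}\,dx'+n\|f\|_\infty^{3/2} \tag{2.5}
$$

for all $x$ and $s$. By scaling, it suffices to treat $x=0$ and $s=1$.

Suppose that for each $n$ there is a counterexample $(w_n,m_n,f_n)$, normalized by $m_n(B_1)=1$. Then $\|f_n\|_\infty\to0$, and $\theta_n(\cdot,1/n)$ is bounded in $L^{3/2}(B_3)$. Hence $m_n(B_{5/2})$ is bounded, and a subsequence of $m_n$ converges vaguely in $B_{5/2}$ to a measure $\mu$ with $\mu(\overline B_1)\ge1$. The functions $\theta_n(\cdot,1/n)/|B_1|$ have the same distributional limit, so $\mu\in L^{3/2}$.

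Take $\varphi\in C_c(B_{5/2})$ with $\varphi=1$ on $B_2$. Since $\Gamma$ is continuous, $U_n=\Gamma*(\varphi(m_n+f_n))$ converges uniformly on $B_2$. For a suitable constant $A$, the functions $b_n=w_n-U_n+A$ are therefore nonnegative and biharmonic in $B_2$. The mean of $b_n$ over $\partial B_\rho$ is a nonnegative affine function of $\rho^2$. By equivalence of norms on such functions,

$$
\int_{B_2}b_n\le C\lambda_n,\qquad \lambda_n:=\int_{B_1}b_n .
$$

Interior estimates leave two cases along a subsequence.

* If $\lambda_n$ is bounded, then $w_n\to\bar w$ locally uniformly in $B_2$, with $\alpha\Delta^2\bar w=\mu$ and $\bar w\mu=0$. Thus $\bar w\in W^{4,3/2}_{\rm loc}$, and its fourth derivatives vanish a.e. on $\{\bar w=0\}$. So $\mu=0$ in $B_2$.
* If $\lambda_n\to\infty$, then $w_n/\lambda_n$ converges locally uniformly to a biharmonic function $b$ with $\int_{B_1}b=1$ and $b\mu=0$. By analyticity $\{b=0\}$ is a null set. Again $\mu=0$ in $B_2$.

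Both cases contradict $\mu(\overline B_1)\ge1$. This proves (2.5).

Now choose $j\ge1$ such that $s=Rn^{-j}$ satisfies $s\le r/2<ns$, and apply (2.5) $j$ times, starting from the radius $R$. The convolution of the averaging kernels is bounded by $|B_{3R}|^{-1}$ and supported in $B_{6R}$. Hence

$$
\theta(x,R)^{3/2}\le C2^{-j}R^{-d}\int_{B_{6R}(x)}\theta(x',s)^{3/2}\,dx'+2n\|f\|_\infty^{3/2}.
$$

By Fubini's theorem the integral is at most $C\int_{B_{7R}(x)}\theta(\cdot,2s)^{1/2}dm$, and $\theta(\cdot,2s)\le n^d\theta(\cdot,r)$. This gives (2.4) with $28\eta=\log2/\log n$. ∎

### 2.3. The shape of the gap near the support of the multiplier

If $w$ were a quadratic form, its sublevel sets would be symmetric about each of its zeros. The value of an affine function at a zero would then be its mean over such a set. We show that this picture is correct above a certain height $T$.

Fix $M\ge m(\Omega)+|B_1|\,\|f\|_\infty+\|f\|_{L^1}$ with $(M/16)^{3/2}\ge2C_0\|f\|_\infty^{3/2}$, and define

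$$
D(x,r)=r^{-\eta}\max\Big\{M,\ \sup_{R\ge r}R^\eta\theta(x,R)\Big\},\qquad T(x,r)=r^4D(x,r).
$$

The definition gives $\theta\le D$ and, for $r\le R$,

$$
\Big(\frac Rr\Big)^\eta\le\frac{D(x,r)}{D(x,R)}\le\Big(\frac Rr\Big)^d,\qquad D(x',r)\le\Big(1+\frac{|x-x'|}r\Big)^dD(x,r). \tag{2.6}
$$

**Lemma 2.3.** *For $x\in K$ and $r>0$ there is a symmetric matrix $Q=Q(x,r)\ge r^2\,\mathrm{Id}$ such that*

$$
\Big|\frac{w(x+z)}{D(x,r)}-z\cdot Qz\Big|\le\frac12\,z\cdot Qz+C(r^4+|z|^4)\qquad\forall z\in\mathbb R^d. \tag{2.7}
$$

*Moreover, for $r\le R$ and $\kappa=D(x,r)/D(x,R)$,*

$$
R^{-2}Q(x,R)\le C\kappa^{1/3}r^{-2}Q(x,r). \tag{2.8}
$$

*Proof.* We suppress $x$ in $D$ and $T$.

*Step 1: cubic approximation.* By the choice of $M$, the measure $m+|f|\,dx$ gives $B_\rho(x)$ mass at most $2\rho^d(r/\rho)^\eta D(r)$ for $\rho\ge r$. Split $\Gamma*(m+f)$ into the contributions of $B_{2r}(x)$ and of its complement.

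On $B_r(x)$ the first contribution is $O(T(r))$. For $d=2$ this holds after subtracting the quadratic polynomial that arises from $|z|^2\log r$. Since $|\nabla^4\Gamma(z)|\le C|z|^{-d}$, the fourth derivatives of the second contribution are bounded on $B_r(x)$ by $C\sum_j2^{-j\eta}D(r)$. Taylor expansion yields a polynomial $P_r$ of degree at most three with

$$
|w(x+z)-P_r(z)|\le CT(r)\qquad\text{for }|z|\le r.
$$

For $\rho\le\rho'\le2\rho$ it follows that

$$
|\nabla^k(P_{\rho'}-P_\rho)(0)|\le CD(\rho)\rho^{4-k},\qquad k=0,\dots,3. \tag{2.9}
$$

Summing over $\rho=r,2r,4r,\dots$ up to $|z|$, and using $D(\rho)\le D(r)$, we obtain

$$
|w(x+z)-P_r(z)|\le CD(r)(r^4+|z|^4)\qquad\forall z\in\mathbb R^d. \tag{2.10}
$$

*Step 2: positivity.* Rescale so that $r=1$ and $D(r)=1$, and let $p_0,\dots,p_3$ be the homogeneous parts of $P_r$. Since $w(x)=0$, we have $|p_0|\le C$. For $|\xi|=1$ and $t>0$, the inequalities $w(x\pm t\xi)\ge0$ give

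$$
|tp_1(\xi)+t^3p_3(\xi)|\le t^2p_2(\xi)+C(1+t^4).
$$

Thus $q(z)=p_2(z)+C_1|z|^2\ge|z|^2$ for a suitable $C_1$. Combining the inequalities for $t$ and $2t$, we get

$$
t|p_1(\xi)|+t^3|p_3(\xi)|\le C\big(t^2q(\xi)+1+t^4\big).
$$

The choices $t=q(\xi)^{-1/2}$ and $t=q(\xi)^{1/2}$ show that

$$
|p_1(z)|\le Cq(z)^{1/2},\qquad |p_3(z)|\le C|z|^2q(z)^{1/2}.
$$

Young's inequality and (2.10) now give (2.7). In the original scaling,

$$
Q(x,r)=\frac{\nabla^2P_r(0)}{2D(r)}+C_1r^2\,\mathrm{Id},
$$

which is a Borel function of $x$.

*Step 3: proof of (2.8).* For $r\le\rho\le R$, (2.6) and $d\le3$ give

$$
D(\rho)\rho^2\le\min\{D(r)\rho^2,\ D(R)R^3/\rho\}.
$$

The sum of the right-hand side over dyadic $\rho$ is at most $C\kappa^{1/3}D(R)R^2$. In particular $D(r)r^2\le C\kappa^{1/3}D(R)R^2$, and (2.9) with $k=2$ yields

$$
D(R)Q(x,R)\le D(r)Q(x,r)+C\kappa^{1/3}D(R)R^2\,\mathrm{Id}.
$$

Divide by $D(R)R^2$ and use $\mathrm{Id}\le r^{-2}Q(x,r)$. ∎

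For $x\in K$ we introduce

$$
S(x,r)=x+\{z: z\cdot Q(x,r)z<r^4\},\qquad \omega(x,r)=\sqrt{\det Q(x,r)},\qquad N(x,r)=\frac{\gamma r^{4+d}}{\omega(x,r)} .
$$

Then $S(x,r)\subset B_r(x)$, $N\le\gamma r^4$, and $N\asymp\gamma r^{4-d}|S|$. The number $N$ compares the stiffness $\gamma|S|$ of the penalty with the stiffness $r^{d-4}$ of the form $a$ at scale $r$. By (2.7), for each $\Lambda\ge1$,

$$
w\le CT(x,r)\ \text{ on }S(x,r),\qquad \big|B_{\Lambda r}(x)\cap\{w\le\Lambda T(x,r)\}\big|\le C_\Lambda|S(x,r)|. \tag{2.11}
$$

**Lemma 2.4.** *Let $x,x'\in K$, $r\le R$, and $|x-x'|\le\Lambda R$. Then*

$$
Q(x',r)\le C_\Lambda Q(x,R), \tag{2.12}
$$

$$
c\,\frac Rr\le\frac{N(x,R)}{N(x,r)}\le C\Big(\frac Rr\Big)^7, \tag{2.13}
$$

$$
\frac{T(x,R)}{N(x,R)}\le C\Big(\frac{D(x,R)}{D(x,r)}\Big)^{1/2}\frac{T(x,r)}{N(x,r)}. \tag{2.14}
$$

*Proof.* Write $Q=Q(x,R)$ and $v=x'-x$. Since $w(x')=0$, (2.7) gives $v\cdot Qv\le C_\Lambda R^4$. By (2.6), $D(x,R)\le C_\Lambda D(x',r)$. For $|z|=R$, two applications of (2.7) yield

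$$
z\cdot Q(x',r)z\le\frac{2w(x+v+z)}{D(x',r)}+CR^4\le C_\Lambda(z\cdot Qz+R^4)\le C_\Lambda\, z\cdot Qz .
$$

This is (2.12). It implies $\omega(x,r)\le C\omega(x,R)$, and hence the upper bound in (2.13).

Since $T(x,r)\le T(x,R)$, (2.11) gives $|S(x,r)|\le C|S(x,R)|$. This proves the lower bound in (2.13).

Finally, $T/N=\gamma^{-1}D\sqrt{\det(r^{-2}Q)}$. So (2.14) follows from (2.8), because $\kappa^{d/6}\le\kappa^{1/2}$. ∎

We use the following consequence without further comment. If $r$ changes by a bounded factor, or $x$ moves within $K$ by a bounded multiple of $r$, then $D$, $T$, $\omega$, $|S|$ and $N$ change by bounded factors. In particular, (2.13) and (2.14) remain true for $r\le CR$.

### 2.4. Critical balls and a packing estimate

For $x\in K$, let $r_\gamma(x)$ be the largest $r\in\{1,\frac12,\frac14,\dots\}$ with $N(x,r)\le1$, and put $T_\gamma(x)=T(x,r_\gamma(x))$. By (2.12), $\omega\le C_*$ on $K\times(0,1]$. Hence, for large $\gamma$,

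$$
\tfrac12\gamma^{-1/4}\le r_\gamma(x)\le C_*\gamma^{-1/7},\qquad N(x,r_\gamma(x))\asymp1. \tag{2.15}
$$

If $x'\in K$ and $|x'-x|\le4r_\gamma(x)$, then $N(x',r_\gamma(x))\asymp1$. By (2.13), this implies $r_\gamma(x')\asymp r_\gamma(x)$ and $T_\gamma(x')\asymp T_\gamma(x)$.

Vitali's lemma gives finitely many points $x_i\in K$, with radii $r_i=r_\gamma(x_i)$, such that the balls $B^i=B_{r_i}(x_i)$ cover $K$ and the balls $\frac15B^i$ are disjoint. Intersecting balls $2B^i$ have comparable radii, so the $2B^i$ have bounded overlap.

Let $D_i,T_i,Q_i,S_i,\omega_i$ be the values at $(x_i,r_i)$, and let $m_i=m(B^i)$. Then

$$
m_ir_i^{4-d}\le T_i,\qquad\gamma|S_i|\asymp r_i^{d-4}. \tag{2.16}
$$

The next estimate expresses that a zero at which $w$ is steep keeps the other zeros away.

**Lemma 2.5.** *For $x\in K$ and $R>0$,*

$$
\sum_{i:\ x_i\in B_R(x),\ r_i\le R}\omega_i\le C\omega(x,R).
$$

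*Proof.* Let $j\ne i$ and $z=x_j-x_i$. Then $|z|\ge r_i/5$ and $w(x_i+z)=0$, so (2.7) gives $|Q_i^{1/2}z|\le C_2|z|^2$. Consider the ellipsoid

$$
F_i=x_i+(2C_2)^{-1}Q_i^{1/2}B_1(0).
$$

Each $x'\in F_i$ satisfies $(x'-x_i)\cdot z<|z|^2/2$, and is therefore strictly closer to $x_i$ than to $x_j$. Thus the $F_i$ are disjoint.

By (2.12) and $Q(x,R)\ge R^2\,\mathrm{Id}$, the ellipsoids that occur in the sum lie in $x+CQ(x,R)^{1/2}B_1(0)$. Comparing volumes proves the claim. ∎

### 2.5. Upper and lower bounds

Define

$$
\Sigma_0=\sum_im_i^2r_i^{4-d},\qquad\Sigma_1=\sum_im_iT_i\asymp\int T_\gamma\,dm,\qquad\Sigma_2=\sum_iT_i^2r_i^{d-4}\asymp\frac1\gamma\sum_iD_i^2\omega_i .
$$

**Proposition 2.6.** *For large $\gamma$,*

$$
c\Sigma_0\le G(\gamma)\le\int y_\gamma^+\,dm\le C\Sigma_1,\qquad c\Sigma_0\le\mathcal H(\gamma)\le C\Sigma_1 .
$$

*Proof.* Let

$$
E_i=\int_{2B^i}\big(|\nabla^2e|^2+e^2+wm_\gamma+\gamma^{-1}m_\gamma^2\big)\,dx.
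$$

By (2.2), $H^2$-regularity and bounded overlap, $\sum_iE_i\le CG$.

*Upper bound for the violation.* Since $d\le3$, the function $e$ differs on $2B^i$ from an affine function by at most $Cr_i^{2-d/2}E_i^{1/2}$. Let $x\in K\cap B^i$. The ellipsoid $S=S(x,r_i)\subset2B^i$ is centered at $x$, and on it $e\le w+y_\gamma^+\le CT_i+y_\gamma^+$. Averaging over $S$ and using (2.16), we obtain

$$
e(x)\le CT_i+|S|^{-1/2}\|y_\gamma^+\|_{L^2(2B^i)}+Cr_i^{2-d/2}E_i^{1/2}\le CT_i+Cr_i^{2-d/2}E_i^{1/2}.
$$

Since $y_\gamma^+=e_+$ on $K$, summation gives $\int y_\gamma^+dm\le C\Sigma_1+C(\Sigma_0G)^{1/2}$. Now use $\Sigma_0\le\Sigma_1$ and $G\le\int y_\gamma^+dm$.

*Lower bound for $G$.* We show that $E_i\ge cm_i^2r_i^{4-d}$. At least one of the following three cases occurs.

* $\int_{2B^i}m_\gamma\le m_i/2$. Testing (2.1) with a cutoff function between $B^i$ and $2B^i$ gives $m_i/2\le Cr_i^{d/2-2}E_i^{1/2}$.
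* $m_\gamma$ has mass at least $m_i/4$ on $2B^i\cap\{w>T_i\}$. Then $E_i\ge m_iT_i/4$.
* $m_\gamma$ has mass at least $m_i/4$ on $2B^i\cap\{w\le T_i\}$. Then (2.11) and the Cauchy-Schwarz inequality give $E_i\ge cm_i^2/(\gamma|S_i|)$.

By (2.16), each case yields the claim.

*Upper bound for $\mathcal H$.* Take $r=r_\gamma(x)$ in (1.4). We have $r^{4-d}m(B_r(x))\le T_\gamma(x)$, and by (2.11) and (2.15),

$$
\ell_\gamma(x,r)\le CT_\gamma(x)+\frac{m(B_r(x))}{\gamma|S(x,r)|}\le CT_\gamma(x).
$$

*Lower bound for $\mathcal H$.* Let $B$ be a ball of radius $\rho$ and let $0<t\le\rho^{4-d}m(B)$. If $x\in K\cap B$ and $h_\gamma(x)<t$, there is a radius $r$ for which both terms in (1.4) are less than $t$. The second term forces $r<2\rho$. The first gives $m(B_r(x))\le\gamma t\,|B_r(x)\cap\{w<t\}|$. By Besicovitch's covering theorem,

$$
m\big(B\cap\{h_\gamma<t\}\big)\le C\gamma t\,\big|3B\cap\{w<t\}\big|. \tag{2.17}
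$$

Take $B=B^i$ and $t=c_1m_ir_i^{4-d}$ with $c_1\le1$. By (2.11) and (2.16), the right-hand side is at most $Cc_1m_i$, which is at most $m_i/2$ for small $c_1$. Hence $\int_{B^i}h_\gamma\,dm\ge cm_i^2r_i^{4-d}$, and summation completes the proof. ∎

### 2.6. Comparison of the two bounds

The sums $\Sigma_0$ and $\Sigma_1$ need not be comparable term by term, because $T_i$ may be large on account of mass far from $B^i$. We group the balls according to the location of that mass.

**Proposition 2.7.** *If $m\notin L^\infty(\Omega)$, then $\Sigma_2\le C\Sigma_1$ for large $\gamma$. Consequently, $\Sigma_1\le C\Sigma_0$.*

*Proof.* The second assertion follows from the first, since $\Sigma_1^2\le\Sigma_0\Sigma_2$.

*Step 1: one large ball.* Let $x\in K$ and $R\ge r_\gamma(x)$, and suppose that $\theta(x,R)\ge M/16$. Write $\theta,D,T,\omega,N$ for the values at $(x,R)$. We claim that

$$
\Big(\frac\theta D\Big)^{3/2}\frac{D^2\omega}\gamma\le CN^{-4\eta}\int_{B_{7R}(x)}T_\gamma\,dm. \tag{2.18}
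$$

We have $N\ge c$. Put $r=R\min\{1,N^{-1/7}\}$. For $x'\in K\cap B_{7R}(x)$, (2.13) gives $N(x',r)\ge c$. Therefore

$$
r_\gamma(x')\le Cr\le CR,\qquad N\ge cR/r_\gamma(x'). \tag{2.19}
$$

Applying (2.14) at $x'$ with the radii $r_\gamma(x')$ and $R$, we find

$$
\theta(x',r)^{1/2}\le CD(x',r_\gamma(x'))^{1/2}\le CD^{1/2}\,\frac NT\,T_\gamma(x').
$$

Insert this into (2.4). The last term of (2.4) can be absorbed by the choice of $M$, and $(r/R)^{28\eta}\le N^{-4\eta}$. Since $DR^dT/N=D^2\omega/\gamma$, this gives (2.18).

*Step 2: indices with $D_i=Mr_i^{-\eta}$.* By Lemma 2.5, $\sum_i\omega_i\le C_*$. By (2.15), these indices therefore contribute at most $C_*\gamma^{-1+\eta/2}$ to $\Sigma_2$.

Since $m\notin L^\infty$, there is a pair $(x,R)$, independent of $\gamma$, with $x\in K$ and $\theta(x,R)\ge M/16$. For this pair $N$ is a fixed multiple of $\gamma$, so (2.18) gives $\Sigma_1\ge c_*\gamma^{-1+4\eta}$. For large $\gamma$ the contribution is thus at most $\Sigma_1$.

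*Step 3: the remaining indices.* For each such $i$ there is $R'\ge r_i$ with

$$
(R')^\eta\theta(x_i,R')>\max\{M,\ r_i^\eta D_i/2\}.
$$

Since $M\ge m(\Omega)$, we have $R'<1$. Round $R'$ up to a dyadic number $R_i\le1$. Then $16R_i^\eta\theta(x_i,R_i)\ge r_i^\eta D_i$, and (2.6) gives

$$
D_i\le16(R_i/r_i)^\eta D(x_i,R_i),\qquad16\,\theta(x_i,R_i)\ge D(x_i,R_i)\ge M. \tag{2.20}
$$

For each dyadic $R$, choose a maximal $R$-separated subset $\mathcal X_R$ of $\{x_i:R_i=R\}$. Fix $x\in\mathcal X_R$ and use the notation of Step 1. If $R_i=R$ and $x_i\in B_R(x)$, then (2.19) and (2.20) give $D_i\le CN^\eta D$. By Lemma 2.5, followed by (2.18) and (2.19), the sum of $\gamma^{-1}D_i^2\omega_i$ over these $i$ is at most

$$
CN^{2\eta}\frac{D^2\omega}\gamma\le CN^{-2\eta}\int_{B_{7R}(x)}T_\gamma\,dm\le C\int_{B_{7R}(x)\cap\{r_\gamma\le CR\}}\Big(\frac{r_\gamma}R\Big)^{2\eta}T_\gamma\,dm .
$$

For fixed $R$, the balls $B_{7R}(x)$ with $x\in\mathcal X_R$ have bounded overlap. At each point of $K$, the sum over dyadic $R\ge r_\gamma/C$ is a bounded geometric series. The total is therefore at most $C\int T_\gamma\,dm\le C\Sigma_1$. ∎

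### 2.7. The length of the path

**Theorem 2.8.** *Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded smooth domain, and let $\alpha>0$. Let $y_d\in L^\infty(\Omega)$, let $\psi\in C^4(\overline\Omega)$ be strictly positive, and suppose that $m\ne0$. Then there is $\gamma_0$, depending on the data, such that for all $\gamma\ge\gamma_0$,*

$$
\mathcal L(\gamma)^2\ \asymp\ G(\gamma)\ \asymp\ \int y_\gamma^+\,dm\ \asymp\ \gamma\|y_\gamma^+\|_{L^2}^2\ \asymp\ \int h_\gamma\,dm .
$$

*The constants depend only on $\Omega$ and $\alpha$. In particular, $\|u_\gamma-u_*\|_{L^2}^2\le C\mathcal H(\gamma)$.*

*Proof.* *Step 1: value error and mean violation.* We show that $G\asymp\int y_\gamma^+dm\asymp\mathcal H$ and that

$$
G(t)\le C(\gamma/t)^{1/7}G(\gamma)\qquad\text{for }t\ge\gamma\ge\gamma_0. \tag{2.21}
$$

If $m\notin L^\infty$, the equivalences follow from Propositions 2.6 and 2.7, which also give $G\asymp\int T_\gamma\,dm$. By (2.13) and (2.15), $r_t\le C(\gamma/t)^{1/7}r_\gamma$. By (2.6), $T_t\le(r_t/r_\gamma)T_\gamma$. This proves (2.21).

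Now let $m\in L^\infty$. Testing (2.1) with $e$ gives

$$
\gamma\|y_\gamma^+\|_{L^2}^2\le\int y_\gamma^+dm\le\|m\|_{L^2}\|y_\gamma^+\|_{L^2}.
$$

Hence $\|m_\gamma\|_{L^2}\le\|m\|_{L^2}$ and $G\le\int y_\gamma^+dm\le\|m\|_{L^2}^2/\gamma$. By (2.1), $m_\gamma\rightharpoonup m$ in $L^2$, so (2.2) gives $\liminf\gamma G\ge\frac12\|m\|_{L^2}^2$.

For $m$-a.e. $x$, the point $x$ is a Lebesgue point of $m$ and a density point of $\{w=0\}$. Moreover, for small $r$,

$$
\frac{m(B_r(x))}{|B_r|}\le\gamma\ell_\gamma(x,r)\le\frac{m(B_r(x))}{|B_r(x)\cap\{w=0\}|},
$$

while $r^{4-d}m(B_r(x))$ is positive, increasing in $r$, and tends to zero as $r\to0$. It follows that $\gamma h_\gamma(x)\le m(x)$ and $\gamma h_\gamma(x)\to m(x)$. Thus $\gamma\mathcal H(\gamma)\to\|m\|_{L^2}^2$, and both claims hold in this case too.

*Step 2: the speed of the path.* Subtracting the equations for $y_s$ and $y_t$ gives

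$$
a(y_s-y_t,y_s-y_t)+t(y_s^+-y_t^+,y_s-y_t)=-(s-t)(y_s^+,y_s-y_t).
$$

So $t\mapsto y_t$ is locally Lipschitz in $X$, and hence differentiable a.e. For a.e. $t$, the $L^2$-derivative of $y_t^+$ is $\mathbf 1_{\{y_t>\psi\}}\dot y_t$.

Let $v(t)$ be the integrand in $\mathcal L$, and let $g(t)=\|y_t^+\|_{L^2}$. We have $g>0$ because $m\ne0$. Dividing by $(s-t)^2$ and letting $s\to t$ yields

$$
v^2=-(y_t^+,\dot y_t)=-gg',\qquad v^2\le t^{-1/2}gv .
$$

Therefore $g$ is nonincreasing, and

$$
-t^{1/2}g'(t)\le v(t)\le t^{-1/2}g(t). \tag{2.22}
$$

*Step 3: penalty term and length.* By (2.2), $\gamma g(\gamma)^2\le2G(\gamma)$. Conversely, $G'=-g^2/2$ by [10, Proposition 4.1]. By (2.21), there is $\Lambda=\Lambda(\Omega,\alpha)$ with $G(\Lambda\gamma)\le G(\gamma)/2$. Hence

$$
G(\gamma)\le\int_\gamma^{\Lambda\gamma}g^2\,dt\le\Lambda\gamma g(\gamma)^2.
$$

Finally, $g(t)\to0$, so (2.22) and (2.21) give

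$$
\gamma^{1/2}g(\gamma)\le\mathcal L(\gamma)\le\int_\gamma^\infty\sqrt{2G(t)}\,\frac{dt}t\le C\sqrt{G(\gamma)}. \qquad∎
$$

## 3. Comparison with earlier bounds and observed rates

From now on, constants may depend on the data, and $\gamma$ is large.

### 3.1. The exponents 2/3 and 3/4

The exponent $\beta/(\beta+d-\delta)$ appears in [11, Theorem 2.13] under hypotheses on the whole path. For the quantities in Theorem 2.8, hypotheses on its end point suffice, and $\beta$ may exceed two.

**Corollary 3.1.** *In the setting of Theorem 2.8, let $0\le\delta\le d$ and $0<\beta\le4-d+\delta$. Suppose that $m(B_r(x))\le Cr^\delta$ and $w\le Cr^\beta$ on $B_r(x)$, for all $x\in K$ and small $r$. Then $G(\gamma)\le C\gamma^{-\beta/(\beta+d-\delta)}$.*

*Proof.* By (1.4), $h_\gamma\le C(r^\beta+\gamma^{-1}r^{\delta-d}+r^{4-d+\delta})$. Take $r=\gamma^{-1/(\beta+d-\delta)}$. ∎

For multipliers that are at most as singular as a surface measure, a pointwise criterion separates two regimes.

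**Corollary 3.2.** *In the setting of Theorem 2.8, suppose that $m(B_r(x))\le Cr^{d-1}$ for all $x$ and $r$. Then $w\in C^2(\Omega)$, and the following alternative holds.*

*(i) If $u_*+\Delta\psi\ne0$ at some point of $K$, then $G(\gamma)\asymp\gamma^{-2/3}$.*

*(ii) Otherwise $G(\gamma)\le C\gamma^{-3/4}(\log\gamma)^{1/4}$.*

*Case (ii) occurs whenever $K$ lies in the closure of the interior of the active set $\{w=0\}$.*

*Proof.* Split $\nabla^2\Gamma*(m+f)$ into near and far parts. Since $|\nabla^3\Gamma(z)|\le C|z|^{1-d}$, the growth condition shows that $\nabla^2w$ locally has modulus of continuity $Cr|\log r|$. On $K$ we have $\nabla w=0$ and $\nabla^2w\ge0$, and $\Delta w=u_*+\Delta\psi$. Corollary 3.1 with $\beta=2$ gives $G\le C\gamma^{-2/3}$.

In case (i), there are a ball $B$ with $m(B)>0$ and a direction in which $w$ is uniformly convex on $3B$. Hence $|3B\cap\{w<t\}|\le C\sqrt t$. Applying (2.17) with $t$ a small multiple of $\gamma^{-2/3}$ gives $\mathcal H\ge c\gamma^{-2/3}$.

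In case (ii), $\nabla^2w=0$ on $K$. Hence $h_\gamma\le C(r^3|\log r|+(\gamma r)^{-1})$, and we take $r=(\gamma\log\gamma)^{-1/4}$. The last assertion follows from the continuity of $\nabla^2w$. ∎

These are the two exponents measured for the maximal violation in [11], at a touch point in one dimension and for active sets with interior. No regularity of the boundary of the active set is needed here; compare [11, Remark 2.17].

### 3.2. The maximal violation in three dimensions

One might expect that $\|y_\gamma^+\|_\infty\asymp\sup_Kh_\gamma$. This is false in general.

**Theorem 3.3.** *Let $\Omega=B_8(0)\subset\mathbb R^3$, $\alpha=1/4$ and $\psi\equiv1$. There are two desired states in $C^\infty(\overline\Omega)$ with the following properties. Both problems have the same multiplier, a uniform measure on a sphere. Their optimal states agree near this sphere, and $G(\gamma)\asymp\gamma^{-3/4}$ for both. However,*

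$$
\|y_\gamma^+\|_\infty\asymp\gamma^{-3/4}\ \text{ for the first},\qquad\|y_\gamma^+\|_\infty\asymp\gamma^{-3/5}\ \text{ for the second}.
$$

*Proof.* *Step 1: the data.* Put $r=|x|$, $\rho=2\pi$, $s=r-\rho$, and

$$
\Phi(s)=\tfrac32\big(\sin|s|\cosh s-\cos s\sinh|s|\big)=|s|^3+O(|s|^7).
$$

Then $\frac14\Phi''''+\Phi=3\delta_0$. Choose a radial function $w$, smooth off the sphere $\{r=\rho\}$, with $rw=\Phi(s)$ for $|s|\le\frac12$ and $w=1$ near $\partial\Omega$. In the first problem, let $w>0$ off the sphere. In the second, let $w=r^2$ near the origin, and $w>0$ off the sphere and the origin.

For radial functions, $r\Delta w=(rw)''$. Hence $\frac14\Delta^2w+w=m+f_0$, where $m$ is $3/\rho$ times surface measure on the sphere and $f_0$ is smooth. With $y_d=1-f_0$, the state $y_*=1-w$ satisfies (1.3) and is therefore optimal.

Let $\varepsilon=\gamma^{-1/4}$. Corollary 3.1 with $\delta=2$ and $\beta=3$ gives $G\le C\varepsilon^3$. Also $h_\gamma\ge c\inf_{t>0}\big((\gamma t)^{-1}+t^3\big)\ge c\varepsilon^3$ on the sphere. By Theorem 2.8, $G\asymp\varepsilon^3$ and $\|y_\gamma^+\|_\infty\ge c\varepsilon^3$.

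*Step 2: moments.* By uniqueness, $y_\gamma$ is radial. Put

$$
Z=-re,\qquad W=r(\psi-y_\gamma)=rw+Z,\qquad\nu=rm_\gamma=\gamma(-W)_+ .
$$

Then

$$
\tfrac14Z''''+Z=\nu-3\delta_\rho\ \text{ on }(0,8),\qquad Z(0)=Z''(0)=0,\qquad Z'(0)=-e(0). \tag{3.1}
$$

By (2.2), $\|e\|_{H^2}+\|e\|_\infty\le C\varepsilon^{3/2}$. Thus $\nu=\nu_0+\nu_1$, with supports shrinking to $r=0$ and $r=\rho$, respectively. In the first problem $\nu_0=0$.

Testing (2.1) with fixed radial functions gives

$$
\int r\nu_0\,dr+\Big|\int\nu_1\,ds-3\Big|+\Big|\int s\nu_1\,ds\Big|\le C\varepsilon^{3/2}. \tag{3.2}
$$

By (2.2), we also have $\int|s|^3\nu_1\le C\varepsilon^3$ and $\int\nu_1^2\le C/\varepsilon$. The latter bound shows that $\nu_1$ has mass at most one in $\{|s|\le c\varepsilon\}$. Together with Hölder's inequality, this gives

$$
\int s^2\nu_1\,ds\asymp\varepsilon^2. \tag{3.3}
$$

*Step 3: the layer at the sphere.* On $|s|\le\frac12$ define, as a function of $s$,

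$$
F=Z-\tfrac13|\cdot|^3*(\nu_1-3\delta_0).
$$

By (3.2), (3.3) and Taylor expansion of the kernel, the convolution is $O(\varepsilon^{3/2})$. Since $F''''=-4Z$, we obtain $\|F\|_{C^4}\le C\varepsilon^{3/2}$. Moreover,

$$
W=\tfrac13|\cdot|^3*\nu_1+F+(\Phi-|s|^3). \tag{3.4}
$$

Because $\nu=\gamma(-W)_+$, we have $\int W'\nu_1=0$. The convolution in (3.4) does not contribute to this integral, since the derivative of its kernel is odd. Hence $\int F'\nu_1=O(\varepsilon^3)$. Expanding $F'$ at $s=0$ and using (3.2) and (3.3), we get $F'(0)=O(\varepsilon^3)$.

Similarly, $\int W\nu_1=-\gamma^{-1}\int\nu_1^2=O(\varepsilon^3)$, and the convolution contributes $O(\varepsilon^3)$ to this integral. So $F(0)=O(\varepsilon^3)$.

Since $|s-t|^3\ge\frac14|s|^3-|t|^3$, (3.4) now shows that on $\operatorname{supp}\nu_1$,

$$
W\ge c|s|^3-C\varepsilon^{3/2}s^2-C\varepsilon^3\ge-C\varepsilon^3 .
$$

The violation near the sphere is thus $O(\varepsilon^3)$ in both problems. This settles the first problem. The definition of $F$ also gives

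$$
Z'|_{r=\rho}=-\int s|s|\,\nu_1\,ds+O(\varepsilon^3). \tag{3.5}
$$

*Step 4: transmission to the origin.* Consider the second problem. The function $\zeta(r)=\sin r\,\sinh(\rho-r)$ solves $\frac14\zeta''''+\zeta=0$, with

$$
\zeta(0)=\zeta(\rho)=\zeta'(\rho)=\zeta'''(\rho)=0,\qquad\zeta''(\rho)=-2,\qquad\zeta''(0)=-2\cosh\rho .
$$

Multiplying (3.1) by $\zeta$ and integrating by parts over $(0,\rho)$, we find

$$
\int_0^\rho\nu\zeta\,dr=-\tfrac12Z'|_{r=\rho}-\tfrac12e(0)\cosh\rho .
$$

Insert $\zeta=-s^2+O(|s|^3)$ near $\rho$, together with (3.5) and (3.3). The result is

$$
\int\nu_0\zeta\,dr+\tfrac12e(0)\cosh\rho=\tfrac12\int s^2\nu_1\,ds+O(\varepsilon^3)\asymp\varepsilon^2. \tag{3.6}
$$

By (3.2), $\|\Delta^2e\|_{L^1(B_1)}\le C\varepsilon^{3/2}$. For $d=3$ the kernel $\Gamma$ is Lipschitz, so interior estimates give $|\nabla e|\le C\varepsilon^{3/2}$ on $B_{1/2}$. Near the origin, Young's inequality yields

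$$
e(0)-2r^2-C\varepsilon^3\le y_\gamma-\psi\le e(0)-\tfrac12r^2+C\varepsilon^3. \tag{3.7}
$$

Since $\zeta\asymp r$ there,

$$
c\gamma\big(e(0)-C\varepsilon^3\big)_+^{5/2}\le\int\nu_0\zeta\,dr\le C\gamma\big(e(0)+C\varepsilon^3\big)_+^{5/2}.
$$

As $\varepsilon^3\ll\varepsilon^{12/5}\ll\varepsilon^2$, (3.6) forces $e(0)\asymp(\varepsilon^2/\gamma)^{2/5}=\gamma^{-3/5}$. Together with (3.7) and Step 3, this proves the assertion for the second problem. ∎

**Remark 3.4.** In the second problem, $m$ satisfies $m(B_R(x))\le CR^2$. The function $m_\gamma$, however, has mass of order $\gamma^{-1/2}$ in a ball of radius of order $\gamma^{-3/10}$. The growth condition of [11, Assumption 2.12] is therefore not inherited from $m$ by $m_\gamma$. The order $2/3$ for surface measures in [11, Corollary 2.15] can fail if that condition is imposed on $m$ alone.

## 4. Conclusion

For problem (1.1) with $d\le3$, the integral (1.4) determines the value error, the mean and $L^2$ constraint violations, and the length of the path in the Newton metric, up to constant factors and for large $\gamma$. Their orders thus depend only on the multiplier and on the gap near its support. The computable penalty term has the same size, which supports its use in a posteriori estimation; cf. [14].

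For the control error we obtain only an upper bound. The maximal violation is not a local quantity for $d=3$: an error created on the support of the multiplier can produce a larger violation at a distant active point that carries no multiplier. We do not know whether $\|y_\gamma^+\|_\infty\asymp\sup_Kh_\gamma$ holds for $d\le2$.
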